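# Secure Distributed Source Coding with Side Information: An Exact Region for One Equivocation and Uncomputability for Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice and Charlie separately compress correlated finite-alphabet sources for Bob, who must recover both. Eve taps one link at a time, and both Bob and Eve have side information. Salimi, Salmasizadeh and Aref gave inner and outer bounds on the compression-equivocation region that do not match in general. We prove a tighter outer bound, which differs from the inner bound by one term in one inequality. It gives the exact region for every source when only one equivocation is constrained. With both equivocations, it gives the exact region when Bob's side information is less noisy than Eve's for at least one source. We then show that the remaining gap cannot be closed by computable bounds. No algorithm, given the alphabets and a rational source distribution, approximates the largest sum of the two equivocations within any fixed additive constant. Hence no finite-letter formula with computable cardinality bounds describes the region for all sources.

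## 1 Introduction

Correlated sources can be compressed separately with no loss in total rate [2]. When the links can be tapped, the senders must also decide which parts of their observations to expose. Whatever one sender withholds has to be supplied by the other, so their secrecy levels compete. This paper studies that competition in the model of Salimi, Salmasizadeh and Aref [1].

### 1.1 Related Works

Prabhakaran and Ramchandran [3] found the optimal equivocation for one sender. Luh and Kundur [4] treated two senders when Eve has no side information. Gündüz, Erkip and Poor [5] gave bounds for one tapped link and one private link, and [1] generalized these models. The closest later result is by Villard and Piantanida [6, Theorem 4], who found the exact region for one equivocation when Bob has no side information. For the related CEO problem, the bounds in [7] and [8] do not match in general.

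Uncomputability or undecidability is known for channels with memory [9], network coding [10] and Gaussian networks [11]. The reduction in [11], like ours, passes through games. The problem considered here is memoryless and lossless, and has only two encoders and one decoder.

### 1.2 Our Contribution

First, we give a single-letter outer bound that removes the restriction on Bob's side information in [6, Theorem 4] and solves new cases with two equivocations. Its proof combines an erasure inequality of Han's type with the Csiszár–Körner identity.

Second, we prove that the region with two equivocations is uncomputable when the source, including its alphabets, is the input. We reduce from the undecidability of subgroup tests, due to Bowen, Chapman, Lubotzky and Vidick [12], [13]. The idea of building a two-player game into a network appears in [14]. Our Lemma 4 is a variant of the dictatorship theorems of [15] and [16].

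Section 2 describes the model, section 3 states the theorems, and section 4 gives the exact regions. Section 5 concludes, and the proofs are in the appendix.

## 2 Generalized Model

Alice, Bob, Charlie and Eve observe $A^N,B^N,C^N,E^N$, drawn i.i.d. from a distribution $P$ on finite alphabets. Logarithms are to base 2, and $h$ is the binary entropy function.

***Definition 1***: An *encoder pair* of length $N$ is a pair of finite-valued messages $(F,G)$ generated by $p(f|a^N)p(g|c^N)$. A *code* is an encoder pair together with a decoder that estimates $(A^N,C^N)$ from $(F,G,B^N)$.

***Definition 2***: A real quadruple $(R_A,R_C,\Delta_A,\Delta_C)$ is *achievable* if, for every $\varepsilon>0$, some code has error probability at most $\varepsilon$, rates at most $R_A+\varepsilon$ and $R_C+\varepsilon$, and
$$H(A^N|F,E^N)\ge N(\Delta_A-\varepsilon),\qquad H(C^N|G,E^N)\ge N(\Delta_C-\varepsilon).$$

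A nonpositive equivocation imposes no constraint. The set of achievable quadruples is $\mathcal R(P)$, and $\Delta_\Sigma(P)$ is the supremum of $\Delta_A+\Delta_C$ over it.

## 3 Generalized Secure Compression of Sources

Auxiliary variables always have the joint distribution $P(a,b,c,e)p(u|a)p(v|c)$. Define
$$x_A(U)=I(A;B,C|U)-I(A;E|U),\qquad y_A(U)=I(A;B|U)-I(A;E|U),$$
$$x_C(V)=I(C;A,B|V)-I(C;E|V),\qquad y_C(V)=I(C;B|V)-I(C;E|V).$$
The following inequalities are common to both bounds:
$$R_A\ge H(A|B,C),\quad R_C\ge H(C|A,B),\quad R_A+R_C\ge H(A,C|B),\tag{1}$$
$$\Delta_A\le x_A(U),\tag{2}$$
$$\Delta_C\le x_C(V),\tag{3}$$
$$\Delta_A\le y_A(U)+R_C-H(C|A,B),\tag{4}$$
$$\Delta_C\le y_C(V)+R_A-H(A|B,C).\tag{5}$$

***Theorem 1 (inner bound)***: A quadruple is achievable if some $U,V$ satisfy (1)–(5) and
$$\Delta_A+\Delta_C\le y_A(U)+y_C(V)+I(A;C|B)-I(U;V|B).\tag{6}$$

***Theorem 2 (outer bound)***: If a quadruple is achievable, then some $U,V$ with $|\mathcal U|\le|\mathcal A|+1$ and $|\mathcal V|\le|\mathcal C|+1$ satisfy (1)–(5) and
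$$\Delta_A+\Delta_C\le y_A(U)+y_C(V)+I(A;C|B).\tag{7}$$

***Theorem 3 (uncomputability)***: No algorithm, given finite alphabets and a rational distribution $P$ on them, always lists upper bounds on $\Delta_\Sigma(P)$ whose infimum is $\Delta_\Sigma(P)$. Moreover, for every constant $c$, no algorithm always outputs a number within $c$ of $\Delta_\Sigma(P)$.

Theorem 1 uses the layered scheme of [1] and [6], and only its form is adapted here. The new results are Theorems 2 and 3.

Theorem 2 implies inequalities (9)–(16) of the outer bound in [1]:

- Their (9)–(11) reduce to our (1) with $U=A$, $V=C$.
- The maxima in their (12) and (13) are at least $x_A(U)$ and $x_C(V)$.
- Their (14)–(16) follow from our (4), (5) and (7), since $y_A\le I(A;B)$ and $y_C\le I(C;B)$.

Their (17) and (18) are lower bounds on the equivocations. These are not necessary under Definition 2, as observed for the analogous inequality in [6, Remark 7].

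The improvement is strict. Let $A=C$ be a uniform bit, let $B$ be constant, and let $E$ be $A$ erased with probability $1/2$. The point $(1,1,\frac12,\frac12)$ satisfies the outer bound of [1]. However, (2) and (3) force $H(A|U)=H(C|V)=1$, and then the right side of (7) is zero.

By a *finite-letter formula* we mean a fixed finite list of non-strict rational linear inequalities in the four coordinates and in joint entropies. The entropies involve a fixed number of source letters and of auxiliary variables, whose alphabet sizes are computable from $P$. One takes the union over the auxiliaries, and possibly the closed convex hull. Markov conditions are inequalities of this kind.

***Corollary 3.1***: No finite-letter formula equals $\mathcal R(P)$ for all $P$.

Indeed, Fourier–Motzkin elimination would express $\Delta_\Sigma(P)$ as the maximum of a computable continuous function on a product of simplices, under finitely many computable continuous non-strict constraints. Searching finer grids, with the constraints and objective relaxed by the continuity error, gives upper bounds that converge by compactness. This contradicts Theorem 3.

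## 4 Special Cases

***Case 1. One equivocation***: Suppose that only Alice's link needs protection.

***Corollary 4.1***: For every $P$, $(R_A,R_C,\Delta_A,0)$ is achievable if and only if (1), (2) and (4) hold for some $U$ with $|\mathcal U|\le|\mathcal A|+1$.

The converse is Theorem 2. For achievability, apply Theorem 1 with $\Delta_C$ so negative that (3), (5) and (6) hold. For constant $B$, this is another form of [6, Theorem 4].

***Case 2. Bob is less noisy than Eve for one source***: Suppose that $I(V;B)\ge I(V;E)$ for every $p(v|c)$. Nothing is assumed about Alice's source.

***Corollary 4.2***: Under this assumption, $\mathcal R(P)$ consists of the quadruples satisfying (1)–(5) and (7) for some $U$ and constant $V$.

Replacing a constant by $V$ changes $x_C$ by $I(V;E)-I(V;A,B)\le0$ and changes $y_C$ by $I(V;E)-I(V;B)\le0$. So a constant $V$ is optimal in Theorem 2, and then (6) and (7) coincide.

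***Case 3. One sender at minimum rate***:

***Corollary 4.3***: For every $P$, Theorems 1 and 2 agree on the face $R_C=H(C|A,B)$.

On this face, (3) and (4) give
$$\Delta_A+\Delta_C\le y_A(U)+y_C(V)+I(A;C|B)-I(A;V|B).$$
This implies (6), because $I(U;V|B)\le I(A;V|B)$.

All three corollaries also hold with the senders interchanged.

## 5 Conclusion

With one equivocation, the model of [1] has a single-letter region for every finite-alphabet source. With two, the bounds differ only by $I(U;V|B)$ in the sum constraint, and no computable bounds match for all sources. The hard instances use growing alphabets and side information at both Bob and Eve. Theorem 3 does not settle fixed small alphabets or constant $B$. It also leaves room for formulas with unbounded auxiliary alphabets, like the one for broadcast channels in [17].

## Appendix: Proofs

Standard coding lemmas are used as in [18]. For any $p(u|a)p(v|c)$ we have $I(A,C;U,V|B)=I(A;U|B)+I(C;V|B)-I(U;V|B)$, and hence
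$$H(A,C|U,V,B)=H(A|U,B)+H(C|V,B)-I(A;C|B)+I(U;V|B).\tag{8}$$

### Proof of Theorem 1

Put $s_A=\min\{R_A,H(A|U,E)-\Delta_A\}$ and $s_C=\min\{R_C,H(C|V,E)-\Delta_C\}$. Whichever entries attain the minima, (1)–(6) and (8) give
$$\begin{gathered}s_A\ge H(A|U,B,C),\quad s_C\ge H(C|V,A,B),\quad s_A+s_C\ge H(A,C|U,V,B),\\ R_A+s_C\ge H(A,C|V,B),\qquad s_A+R_C\ge H(A,C|U,B).\end{gathered}\tag{9}$$

By the covering and Markov lemmas, there are quantizers $\hat U(A^N)$ and $\hat V(C^N)$ of rates $I(U;A)+o(1)$ and $I(V;C)+o(1)$ whose outputs are jointly typical with all the sources with probability $1-o(1)$. Counting conditionally typical sequences shows that the block version of each entropy in (9) exceeds $N$ times its single-letter value by at most $o(N)$. It also gives
$$H(A^N|\hat U,E^N)=NH(A,E)-H(\hat U)-H(E^N|\hat U)\ge NH(A|U,E)-o(N).$$

Fix $\gamma>0$ and a large $N$. Over many blocks, bin the four sources $\hat U,A^N,\hat V,C^N$ separately. Their rates per source letter are $R_A-s_A+\gamma$, $s_A+\gamma$, $R_C-s_C+\gamma$ and $s_C+\gamma$.

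The Slepian–Wolf condition for a subset containing a quantizer but not its source is redundant. The other conditions follow from (1) and (9), so Bob decodes. Even if Eve is given $\hat U$, her equivocation rate about $A$ is at least $H(A|U,E)-s_A-2\gamma\ge\Delta_A-2\gamma$. The same holds for $C$. Let $\gamma\to0$. ∎

### Proof of Theorem 2

Let $x_A^N(F)$ and $y_A^N(F)$ denote $x_A$ and $y_A$ for the $N$-letter source with auxiliary $F$.

***Lemma 1***: For every $p(f|a^N)$, there is one $U$ with $|\mathcal U|\le|\mathcal A|+1$ such that both $x_A^N(F)\le Nx_A(U)$ and $y_A^N(F)\le Ny_A(U)$.

*Proof.* The set of pairs $(x_A(U),y_A(U))$ is convex by time sharing. By the support lemma it is attained with the stated cardinality, so it is compact. By separation, it suffices to prove that for each $\lambda\in[0,1]$,
$$\lambda x_A^N(F)+(1-\lambda)y_A^N(F)\le N\max_U\,[\lambda x_A(U)+(1-\lambda)y_A(U)].\tag{10}$$

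Let the random set $S$ contain each index independently with probability $\lambda$, independently of everything else. Put $Z_i=(B_i,C_i)$ for $i\in S$ and $Z_i=(B_i,?)$ otherwise. The chain rule gives
$$H(C_S|F,B^N,S)\ge\lambda\sum_iH(C_i|C^{i-1},F,B^N)=\lambda H(C^N|F,B^N).$$
Subtracting $\lambda NH(C|A,B)$ and adding $I(A^N;B^N|F)$, we get
$$I(A^N;Z^N|F)\ge\lambda I(A^N;B^N,C^N|F)+(1-\lambda)I(A^N;B^N|F).$$
So the left side of (10) is at most
$$I(A^N;Z^N|F)-I(A^N;E^N|F)=\sum_i[I(A_i;Z_i|U_i)-I(A_i;E_i|U_i)],$$
where $U_i=(F,Z^{i-1},E_{i+1}^N)$. The equality follows by telescoping $H(F,Z^i,E_{i+1}^N)$ and using memorylessness. The chain $U_i-A_i-(B_i,C_i,E_i)$ holds, and the event $i\in S$ is independent of these variables. Thus the $i$th term equals $\lambda x_A(U_i)+(1-\lambda)y_A(U_i)$, which proves (10). ∎

Take a code as in Definition 2. Fano's inequality gives $H(A^N,C^N|F,G,B^N)\le N\varepsilon'$, where $\varepsilon'\to0$ with $\varepsilon$. Since $G$ is generated from $C^N$, we have $H(A^N|F,B^N,C^N)\le N\varepsilon'$. Also,
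$$H(A^N|F,B^N)+NH(C|A,B)=H(A^N,C^N|F,B^N)\le H(G)+N\varepsilon'.$$
Substitute these bounds into
$$H(A^N|F,E^N)=x_A^N(F)+H(A^N|F,B^N,C^N)=y_A^N(F)+H(A^N|F,B^N).$$
This gives the block forms of (2) and (4), and symmetrically of (3) and (5). Identity (8) for $(F,G)$ gives
$$H(A^N|F,B^N)+H(C^N|G,B^N)\le NI(A;C|B)+N\varepsilon',$$
which yields the block form of (7). Apply Lemma 1 to $F$ and to $G$, and let $\varepsilon\to0$ using compactness. ∎

### Proof of Theorem 3

We first show that a source can force the encoders to win a prescribed game. We then design a game in which high-value encoders must permute the source letters, and in which Eve's observations test relations among the permutations. Block superscripts are omitted when clear.

**Step 1. A formula for $\Delta_\Sigma$.** Define
$$\Phi(F,G)=H(F,G,B^N)-H(F,E^N)-H(G,E^N),\qquad \varphi(P)=\sup_{N,F,G}\Phi(F,G)/N,$$
and $\kappa(P)=H(A,E)+H(C,E)-H(A,B,C)$. Expanding the entropies gives
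$$H(A^N|F,E^N)+H(C^N|G,E^N)-H(A^N,C^N|F,G,B^N)=N\kappa(P)+\Phi(F,G).$$
It follows that
$$\Delta_\Sigma(P)=\kappa(P)+\varphi(P).\tag{11}$$
The upper bound is Fano's inequality. For the lower bound, note that (1)–(6) hold with $R_A=H(A|B)$, $R_C=H(C|B)$, $\Delta_A=H(A|U,E)-H(A|U,V,B)$ and $\Delta_C=x_C(V)$, with equality in (6). Apply this to the $N$-letter source with $(U,V)=(F,G)$.

**Step 2. Enforcing a game.** Let $(A_0,B_0,C_0,E_0)$ have a rational law $P_0$, with functional $\Phi_0$. A *game* is a winning set
$$\mathcal W\subseteq\mathcal A_0\times\mathcal C_0\times\{0,1\}^r\times\{0,1\}^r.$$
A *strategy* is an encoder pair $(F,G)$ for $P_0$, with answers $\tau_1,\dots,\tau_N$ determined by $F$ and $\tau'_1,\dots,\tau'_N$ determined by $G$. Its *value* is $\Phi_0(F,G)/N$. Its *loss* is the average over $i$ of $\Pr\{(A_{0,i},C_{0,i},\tau_i,\tau_i')\notin\mathcal W\}$.

***Lemma 2***: From $P_0$, $\mathcal W$ and $m$ one can compute a rational source $P_m$ with the following properties, where $c_m=m(1-3r)$ and $a$ is any real number.

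(a) If some strategy has loss zero and value at least $a$, then $\varphi(P_m)\ge c_m+a$ for all $m$.

(b) If, for some $\varepsilon>0$, all strategies with loss at most $\varepsilon$ have value at most $a-\varepsilon$, then $\varphi(P_m)<c_m+a$ for all large $m$.

*Proof.* A *cell* consists of four independent uniform bits $Q(j)$, $j\in\mathbb Z_4$. Its two *secrets* are $S(t)=Q(t)\oplus Q(t+2)$, $t=0,1$. Eve's view of the cell is $(J,Q(J))$, and Bob's view is $(J',Q(J')\oplus Q(J'+1))$, with $J,J'$ uniform.

A letter of $P_m$ consists of a letter of $P_0$ and $m$ *rounds*. In each round, Alice and Charlie receive $r$ cells each, and Bob and Eve receive their views of these cells. Bob also receives a *test* $(t,t',Z)$, with $t,t'$ uniform on $\{0,1\}^r$. If $(A_0,C_0,t,t')\notin\mathcal W$, then
$$Z=\bigoplus_{l=1}^r\big(S_l(t_l)\oplus S'_l(t'_l)\big),$$
where $S_l$ and $S_l'$ belong to Alice's and Charlie's $l$th cells. Otherwise $Z$ is a fresh uniform bit. All the new random choices are independent.

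In a block, each sender has $M=Nmr$ cells. Write $B_1,E_1$ for the views of Alice's cells, $B_2,E_2$ for those of Charlie's cells, and $B_3$ for the tests. By independence,
$$H(F,E)=H(F,E_0,E_1)+3M,\qquad H(G,E)=H(G,E_0,E_2)+3M.\tag{12}$$

(a) Each sender appends to the given message the bits $Q(\tau_l),Q(\tau_l+2)$ of the $l$th cell of every round, where $\tau$ is that sender's answer for the letter. These two bits have joint entropy $9/2$ with Eve's view and $5$ with Bob's view.

Bob's view discloses only one of the two remaining bits, so the other secret stays uniform. A losing pair $(t,t')$ differs from the actual answers, so its test contains such a secret. Hence $B_3$ is uniform and independent of $(F,G,B_0,B_1,B_2)$. Therefore
$$\Phi=\Phi_0+10M+Nm(2r+1)-15M=\Phi_0+Nc_m.$$

(b) For a distribution $p$ on one cell, the entropy of Bob's view minus that of Eve's view is
$$\frac14\sum_j\Big[H(Q(j)\oplus Q(j+1))-\frac{H(Q(j))+H(Q(j+1))}2\Big]=:\frac12-d(p).$$
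Each bracket is at most $\frac12H(Q(j)\oplus Q(j+1))\le\frac12$, so $d(p)\ge0$.

If $d(p)=0$, any two adjacent bits are independent and determined by their sum, so one of them is constant. Then $Q(0),Q(2)$ are both constant or $Q(1),Q(3)$ are both constant. Thus the continuous function $\mathrm{err}(p)=\min_{t,s}\Pr_p\{S(t)\ne s\}$ vanishes wherever $d$ does. By compactness, for each $\beta>0$ there is $K_\beta$ with
$$\mathrm{err}(p)\le\beta+K_\beta\,d(p).\tag{13}$$

For a set $\Theta$ of Alice's cells, let $\Xi_\Theta$ consist of Bob's views on $\Theta$ and Eve's views on her other cells. Let $W$ be any variable such that the view indices of her cells are independent of the pair formed by $W$ and her cells. Then
$$H(W,\Xi_{\Theta\cup\{c\}})-H(W,\Xi_{\Theta\setminus\{c\}})=\tfrac12-\mathbb E\,d(p_c)\le\tfrac12,\tag{14}$$
where $p_c$ is the posterior of cell $c$ given $W$ and the other views in $\Xi_\Theta$. Define $\Xi'_{\Theta'}$ for Charlie in the same way.

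For fixed $\Theta,\Theta'$, put $F'=(F,\Xi_\Theta)$ and $G'=(G,\Xi'_{\Theta'})$. This is an encoder pair for $P_0$, because each sender can simulate the cells and their views privately. Use (12), and apply (14) once for each of the $2M$ cells to turn both Bob's and Eve's views into the mixed views. We obtain
$$\Phi(F,G)\le Nc_m+\Phi_0(F',G')-\Lambda,\qquad \Lambda:=Nm(2r+1)-H(B_3|F',G')\ge0.\tag{15}$$

Now suppose that $\Phi(F,G)\ge N(c_m+a-\varepsilon/2)$, and let $K=H(B_0)+|a|+\varepsilon$, with $H(B_0)$ the single-letter entropy. By (15), $(F',G')$ has value at least $a-\varepsilon/2$. Since $\Phi_0\le NH(B_0)$, we also have $\Lambda\le KN$. It remains to choose $\Theta,\Theta'$ and answers with small loss.

Subadditivity and (12) give
$$\Phi\le Nc_m+NH(B_0)+\big[H(F,B_1)-H(F,E_1)-\tfrac M2\big]+\big[H(G,B_2)-H(G,E_2)-\tfrac M2\big].$$
Both brackets are nonpositive by (14), so each is at least $-KN$.

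Let $\Theta$ contain each cell independently with probability $\rho$. The derivative in $\rho$ of the expectation of $H(F,\Xi_\Theta)$ is the expected sum over $c$ of the increments (14), with $W=F$. Integrating over $\rho\in[0,1]$ shows that some fixed $\Theta$ has $\sum_c\mathbb E\,d(p_c)\le KN$. The average per cell is then at most $K/(mr)$. Choose $\Theta'$ likewise.

For each cell, the minimizer in $\mathrm{err}(p_c)$ gives an answer bit $t$ and a guess of $S(t)$. Both are functions of $F'$, or of $G'$ for Charlie's cells. By (13), the average guessing error tends to zero as $m\to\infty$, uniformly in $N,F,G$.

For one round of one letter, let $\ell$ be the probability that these answers lose, and let $e$ be the probability that some guess is wrong. The test indices equal the answers with probability $4^{-r}$, independently of $F'$, $G'$, the cells and the base source. On that event, $Z$ equals the sum of the guesses with probability at least $\frac12+\frac\ell2-e$. Since $1-h(\frac12+x)\ge x^2$,
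$$KN\ge\Lambda\ge4^{-r}\sum_{\text{all }Nm\text{ rounds}}\big([\ell/2-e]^+\big)^2.$$
Hence the average of $\ell$ tends to zero uniformly. For large $m$, one of the $m$ round indices gives a strategy with loss at most $\varepsilon$ and value at least $a-\varepsilon/2$. This contradicts the hypothesis, so $\varphi(P_m)\le c_m+a-\varepsilon/2$. ∎

**Step 3. An undecidable problem about permutations.** We use the following result.

***Fact*** ([12, Theorems 7.3 and 7.4], the latter proved in [13]): From a Turing machine one can compute a finite subset $\mathcal K$ of a finitely generated free group and a family $\mathcal D$ of subsets of $\mathcal K$, with the following property. Say that a point $i$ of a finite action *passes* if $\{w\in\mathcal K:w(i)=i\}\in\mathcal D$. If the machine halts, all points of some finite action pass. Otherwise the fraction of failing points is bounded away from zero over all finite actions.

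In the language of [12], the subgroup test has a perfect finitely described strategy in the first case and sofic value below one in the second. We have merged its challenges of positive probability into one.

A *system* consists of labels $1,\dots,k$, a subset $\mathcal M$ of labels, an upward-closed family $\mathcal F$ of sets of labels, and a set $\mathcal T$ of ordered triples of distinct labels. Two triples may share at most one label. The graph $\Gamma_0$ that joins labels lying in a common triple must have no triangles other than the triples.

Given permutations $\pi_1,\dots,\pi_k$ of $\{1,\dots,N\}$, a point $i$ is *good* if:

- (G1) $\pi_a\pi_b\pi_c(i)=i$ for all $(a,b,c)\in\mathcal T$;
- (G2) $\pi_g(i)\ne i$ for all $g\in\mathcal M$;
- (G3) $\mathrm{Fix}(i):=\{g:\pi_g(i)=i\}$ belongs to $\mathcal F$.

***Lemma 3***: From a Turing machine one can compute a system with the following property. If the machine halts, some permutations make every point good. Otherwise there is $\lambda>0$ such that, for all $N$ and all permutations, at least $\lambda N$ points are not good.

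*Proof.* Add a new generator $z_w$ for each $w\in\mathcal K$, and let $\mathcal M$ be the set of these generators. Take as labels a finite set of reduced words that is closed under inverses and subwords and contains the empty word, all generators, and all $w$ and $z_w^{-1}w$.

Consider each triple $(u,v,t)$ of these words with $uvt=1$. For each of its three entries, say $u$, create fresh labels $\bar u,u^*,e,e'$ and put $(u,\bar u,e)$ and $(\bar u,u^*,e')$ in $\mathcal T$. Also put $(u^*,v^*,t^*)$ in $\mathcal T$. Since fresh labels are used for every occurrence, the conditions on $\mathcal T$ hold.

A set belongs to $\mathcal F$ if it contains the empty word, all labels $e,e'$ and, for some $\mathcal S\in\mathcal D$, all $w\in\mathcal S$ and all $z_w^{-1}w$ with $w\in\mathcal K\setminus\mathcal S$.

Given an action in which all points pass, take two copies of it. Let $z_w$ act as $w$ on the points moved by $w$, and swap the copies on the other points. Assign to each word its permutation, and set $\pi_{\bar u}=\pi_u^{-1}$, $\pi_{u^*}=\pi_u$ and $\pi_e=\pi_{e'}=\mathrm{id}$. Every point is then good.

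Conversely, suppose that a fraction $\theta$ of the points is not good. Write $\approx$ for agreement outside a fraction $O(\theta)$ of the points. Then $\pi_e\approx\pi_{e'}\approx\mathrm{id}$, and the same holds for the empty word. So $\pi_{u^*}\approx\pi_u$, and $\pi_u\pi_v\pi_t\approx\mathrm{id}$ whenever $uvt=1$. By induction on length, each $\pi_u$ agrees in this sense with $u$ evaluated at the permutations of the generators.

At a good point outside the exceptional sets, each $w\in\mathcal S$ fixes $i$, while each $w\in\mathcal K\setminus\mathcal S$ has $w(i)=z_w(i)\ne i$. So all but a fraction $O(\theta)$ of the points pass, and the Fact applies. ∎

**Step 4. Forcing the encoders to copy a source symbol.** Let $(X_j,X'_j)$, $j=1,\dots,n$, be independent and uniform on the six pairs of distinct elements of $\mathbb Z_3$.

***Lemma 4***: Let $T,T'\in\mathbb Z_3$ satisfy the Markov chain $T-X^n-X'^n-T'$, and put
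$$\zeta=\Pr\{T=T'\}+2\log3-H(T)-H(T').$$
There are an index $j$ and a permutation $\sigma$ of $\mathbb Z_3$ such that $(T,T')=(\sigma(X_j),\sigma(X'_j))$ except with probability $O(\zeta)$. The implied constant is absolute.

*Proof.* We may assume that $\zeta$ is small. Let $\omega=e^{2\pi\sqrt{-1}/3}$. Let $f_d$ be the degree-$d$ Fourier part of $\mathbb E[\omega^T|X^n]$, and put $w_d=\mathbb E|f_d|^2$. Define $w'_d$ from $T'$ likewise. Conditional expectation from $X'^n$ to $X^n$ multiplies degree $d$ by $(-1/2)^d$. Hence
$$\frac12-\frac32\zeta\le-\mathrm{Re}\,\mathbb E\,\omega^{T-T'}\le\sum_d2^{-d}\,\frac{w_d+w_d'}2\le\frac12+\frac{w_0+w_0'}2-\frac{(1-w_1)+(1-w_1')}8.$$
Pinsker's inequality gives $w_0,w_0'=O(\zeta)$. Therefore $\mathbb E|\omega^T-f_1|^2=1-w_1=O(\zeta)$.

For $t\in\mathbb Z_3$, write
$$\ell^t=\tfrac13\big(1+2\,\mathrm{Re}(\omega^{-t}f_1)\big)=\tfrac13+\sum_j\ell^t_j(X_j),$$
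with each $\ell^t_j$ of mean zero. Then $\sum_t\ell^t_j=0$, and $z=|\ell^t-\mathbf 1\{T=t\}|$ satisfies $\mathbb Ez^2=O(\zeta)$.

The function $q=(\ell^t)^2-\ell^t$ has degree at most two, and $|q|\le z(1+z)$. Hypercontractivity on the uniform space $\mathbb Z_3^n$ gives $\mathbb Eq^4\le c(\mathbb Eq^2)^2$ for an absolute constant $c$ [19, Chapter 10]. By the Paley–Zygmund inequality, $q^2\ge\frac12\mathbb Eq^2$ with probability at least $1/(4c)$. By Markov's inequality, $z^2=O(\zeta)$ outside an event of probability at most $1/(8c)$. Thus $\mathbb Eq^2=O(\zeta)$.

Let $v_j=\mathbb E(\ell_j^t)^2$ and $v=\sum_jv_j$. Since $|\mathbf 1\{T=t\}-\frac13|\ge\frac13$, we have $v\ge1/10$. The degree-two part of $q$ has squared norm
$$2\Big(v^2-\sum_jv_j^2\Big)\ge2v\big(v-\max_jv_j\big).$$
So one index $j(t)$ carries all but $O(\zeta)$ of $v$. Since $\sum_t\ell_j^t=0$, no $j(t)$ can differ from both of the others. All three therefore equal one index $j$.

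Let $\sigma(x)$ be a value of $t$ maximizing $\ell_j^t(x)$. If $T\ne\sigma(X_j)$, some $\frac13+\ell^t_j(X_j)$ differs from $\mathbf 1\{T=t\}$ by at least $\frac12$. This has probability $O(\zeta)$. Since $T$ is nearly uniform, $\sigma$ is a permutation.

In the same way, $T'=\sigma'(X'_{j'})$ except with probability $O(\zeta)$. If $(j',\sigma')\ne(j,\sigma)$, then $\Pr\{\sigma(X_j)=\sigma'(X'_{j'})\}\ge1/6$, which is impossible for small $\zeta$. ∎

**Step 5. A source and a game for a system.** Fix a system and a rational $\alpha\in(0,1/(2k)]$. Put $\alpha_g=g\alpha$ and $\delta=\alpha^3$. For each label $g$, take a pair $(X^g,X'^g)$ as in Step 4 and four uniform pads $K^g,L^g,K'^g,L'^g\in\mathbb Z_3$, all independent. Set
$$A_0=(X,K,L),\qquad C_0=(X',K',L'),\qquad B_0=(L,L'),\qquad E_0=(Y,Y').$$
Here $Y$ and $Y'$ list the names and values of randomly sampled items.

- $Y$ samples each of $K^g$ and $L^g$ with probability $\alpha_g$. These two events are disjoint if $g\in\mathcal M$ and independent otherwise. Different labels are sampled independently.
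- For each $(a,b,c)\in\mathcal T$, $Y'$ samples each of $K'^a-L'^c$, $K'^c-L'^b$ and $K'^b-L'^a$ independently with probability $\delta$.

The two sampling patterns are independent of each other and of all the values.

Alice's answer is an element of $\mathbb Z_3^{2k}$, represented by a bit string through a fixed surjection. Let $(D,T)$ be $(K,L)$ minus her answer. Define $(D',T')$ from Charlie's answer in the same way. The game is won if
$$D=X,\qquad D'=X',\qquad T^g\ne T'^g\text{ for all }g,\qquad\{g:T^g=X^g\}\in\mathcal F.$$

***Lemma 5***: Take the system of Lemma 3. There are numbers $a_\alpha$, computable from the system and $\alpha$, with the following properties.

(a) If the machine halts, then for every $\alpha$ some strategy has loss zero and value at least $a_\alpha$.

(b) Otherwise, there are $\alpha$ and $\varepsilon>0$ such that every strategy with loss at most $\varepsilon$ has value at most $a_\alpha-\varepsilon$.

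*Proof.* Let $\Omega$ be the sampling pattern of the block. Let $\hat Y,\hat Y'$ be the sampled values with $(K,L,K',L')$ replaced by $(D,T,D',T')$. The messages determine the answers. Also, $Y'$ is independent of $(F,Y)$, and $Y$ is independent of $(G,Y')$. Therefore
$$\Phi_0=\Psi-I(F;G)-N\nu_\alpha,\qquad\Psi:=H(T,T'|F,G)-H(\hat Y|F,\Omega)-H(\hat Y'|G,\Omega),$$
where $\nu_\alpha$ is the sum of the single-letter entropies of $Y$, $Y'$ and the pattern. Set $a_\alpha=\Psi_\alpha-\nu_\alpha$, where
$$\Psi_\alpha=k\log6-\Big[\sum_g(2\alpha_g-\alpha_g^2)+|\mathcal T|(3\delta-\delta^3)\Big]\log3.$$

Call $p=(g,i)$ a *position*, and write $X_p=X^g_i$, and similarly for the other variables. Any permutations $\pi_g$ define a graph $\Gamma$ on the positions: the item $K'^g-L'^{g'}$ of letter $i$ joins $(g,i)$ to $(g',\pi_{g'}(i))$.

This graph covers $\Gamma_0$, so it is simple and has bounded degree. It has $3|\mathcal T|N$ edges. Its triangles are edge-disjoint, and they correspond exactly to the pairs $((a,b,c),i)$ with $\pi_a\pi_b\pi_c(i)=i$.

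(a) Take permutations for which every point is good. The senders transmit only their answers, chosen so that $D=X$, $D'=X'$ and
$$(T^g_i,T'^g_i)=(X^g_{\pi_g(i)},X'^g_{\pi_g(i)}).$$
The game is always won, by (G3) and upward closure. Because of the pads, $F$, $G$ and $(X,X')$ are mutually independent. Thus $I(F;G)=0$ and $H(T,T'|F,G)=kN\log6$.

By (G2), each $X^g_i$ appears in $\hat Y$ with probability $2\alpha_g-\alpha_g^2$. By (G1), $\Gamma$ has $|\mathcal T|N$ triangles, and the three differences on each sum to zero. So $H(\hat Y'|G,\Omega)\le N|\mathcal T|(3\delta-\delta^3)\log3$. Hence $\Psi\ge N\Psi_\alpha$.

(b) Consider a strategy with loss at most $\varepsilon\le1/2$, with $\alpha$ small. All implied constants below depend only on the system.

*Extracting a bijection.* Define $\eta$ by $H(T,T'|F,G)=kN(\log6-\eta)$. We have
$$H(T_p,T'_p)\le H(T_p)+1+h(\Pr\{T_p=T_p'\}).$$
So the average of $\log3-H(T_p)$ is at most $\eta+h(\varepsilon)$, and the same holds for $T'$. Put
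$$\zeta=\eta+h(\varepsilon)+\varepsilon\ge\varepsilon,\qquad\xi=\zeta^{11/12}.$$
Since $\zeta$ is bounded, $\zeta=O(\xi)$.

Lemma 4 gives, for each $p$, a position $\Pi_0(p)$ and a permutation $\sigma_p$, with average error probability $O(\zeta)$. Let $\mathcal I$ be the image of $\Pi_0$. Fano's inequality, concavity of $h$, and $h(x)=O(x^{11/12})$ give
$$kN(\log6-\eta)\le H(X_{\mathcal I},X'_{\mathcal I}|F,G)+O(\xi N).$$
Consequently,
$$|\mathcal I|\ge kN-O(\xi N),\qquad I(F,G;X,X')=O(\xi N).\tag{16}$$
Change $\Pi_0$ at $O(\xi N)$ positions to obtain a bijection $\Pi$, and put $\tilde T_p=\sigma_p(X_{\Pi(p)})$. Using Fano's inequality at unchanged positions and the bound $\log3$ at changed ones, we get
$$\sum_p\big[\Pr\{\tilde T_p\ne T_p\}+H(\tilde T_p-T_p)+H(X_p-D_p)\big]=O(\xi N).\tag{17}$$
The primed version of (17) also holds.

Call $p=(g,i)$ *bad* if $\Pi(p)$ has a label other than $g$, or if $g\in\mathcal M$ and $\Pi(p)=p$. Let $\beta N$ be the number of bad positions. Keep $\Pi$ on the other positions, and complete it to a bijection of the form $(g,i)\mapsto(g,\pi_g(i))$. Define $T^*,T'^*$ from this bijection and the same $\sigma_p$. They satisfy (17) with right side $O((\xi+\beta)N)$.

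*Alice's term.* Let $\tilde Y$ be $\hat Y$ with $(D,T)$ replaced by $(X,\tilde T)$. Then
$$H(\hat Y|F,\Omega)\ge H(\tilde Y|\Omega)-H(\tilde Y|\hat Y,\Omega)-I(F;\tilde Y|\Omega).\tag{18}$$
The sampled values are linear in the entries, and each entry is used with probability $O(\alpha)$. By (17), $H(\tilde Y|\hat Y,\Omega)=O(\alpha\xi N)$.

Order the positions. Since the $X_p$ are independent, every set $\mathcal J$ satisfies $I(F;X_{\mathcal J})\le\sum_{p\in\mathcal J}I(F;X_p|X_{<p})$. Each $X_p$ is used with probability $O(\alpha)$, so (16) gives $I(F;\tilde Y|\Omega)=O(\alpha\xi N)$.

Suppose that $p$ has label $g$ and $\Pi(p)$ has label $g'$. Then $\tilde Y$ reveals $X_{\Pi(p)}$ with probability
$$\alpha_g+\alpha_{g'}-\alpha_g\alpha_{g'}=\Big(\alpha_g-\frac{\alpha_g^2}2\Big)+\Big(\alpha_{g'}-\frac{\alpha_{g'}^2}2\Big)+\frac{(\alpha_g-\alpha_{g'})^2}2.$$
The only exception is $\Pi(p)=p$ with $g\in\mathcal M$, where the probability is larger by $\alpha_g^2$. Each bad position thus contributes an excess of at least $\alpha^2/2$. Summing over $p$ in (18),
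$$\frac1NH(\hat Y|F,\Omega)\ge\log3\sum_g(2\alpha_g-\alpha_g^2)+\frac{\alpha^2\beta}2-O(\alpha\xi).\tag{19}$$

*Charlie's term.* Replace $(D',T')$ by $(X',T'^*)$ and remove the conditioning on $G$. By the argument used for (18), this costs $O(\delta(\xi+\beta)N)$.

After the replacement, each sampled value belongs to an edge of $\Gamma$. It is a bijective function of the symbol at either endpoint when the other is fixed. The values on a spanning forest of the sampled edges are therefore independent and uniform. The number of sampled edges outside this forest is at most the number of fully sampled cycles.

Let $\Gamma$ have $(|\mathcal T|-\mu)N$ triangles. Since the degree is bounded and $\delta$ is small, the expected number of fully sampled longer cycles is $O(\delta^4N)$. Hence
$$\frac1NH(\hat Y'|G,\Omega)\ge|\mathcal T|(3\delta-\delta^3)\log3+\delta^3\mu-O\big(\delta^4+\delta(\xi+\beta)\big).\tag{20}$$

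*Using Lemma 3.* At most $\mu N$ points violate (G1), and at most $\beta N$ violate (G2). Suppose that $i$ violates (G3). With probability at least $(2/3)^k$, we have $T_i^{*g}\ne X_i^g$ for all $g\notin\mathrm{Fix}(i)$. On that event, upward closure shows that either the game is lost at $i$ or $T_i\ne T_i^*$. So only $O((\xi+\beta)N)$ points violate (G3), and Lemma 3 gives
$$\mu\ge\lambda-O(\xi+\beta).$$

Combining this with (19), (20) and $\delta=\alpha^3$, we get
$$\frac\Psi N-\Psi_\alpha\le\big[O(\alpha)\zeta^{11/12}-k\zeta\big]+\beta\Big[O(\alpha^3)-\frac{\alpha^2}2\Big]-\lambda\alpha^9+O(\alpha^{12})+k\big(h(\varepsilon)+\varepsilon\big).$$
The first bracket is at most $O(\alpha^{12})$ by Young's inequality. The second is negative for small $\alpha$. Choose $\alpha$ small and then $\varepsilon$ small, so that the right side is at most $-\varepsilon$ for every such strategy. Since $I(F;G)\ge0$, this proves (b). ∎

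**Step 6. Completion.** Given a Turing machine, Lemmas 2, 3 and 5 produce rational sources $P_{\alpha,m}$ and computable thresholds
$$\theta_{\alpha,m}=\kappa(P_{\alpha,m})+c_m+a_\alpha.$$
By (11), the machine fails to halt if and only if $\Delta_\Sigma(P_{\alpha,m})<\theta_{\alpha,m}$ for some $\alpha$ and $m$.

Suppose that an algorithm listed upper bounds with infimum $\Delta_\Sigma$. Running it in parallel on all the $P_{\alpha,m}$ would recognize exactly the non-halting machines, which is impossible.

Finally, Definition 2 gives $\Delta_\Sigma(P^{\otimes n})=n\Delta_\Sigma(P)$. An algorithm with additive error $c$, applied to $P^{\otimes n}$, would give upper bounds within $2c/n$ of $\Delta_\Sigma(P)$ for every $n$. This has just been excluded. ∎
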